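# Cooperative Multi-Agent Reinforcement Learning: The Price of Asynchronous Communication in Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing algorithms for cooperative reinforcement learning in linear Markov decision processes either upload whole trajectories or need a server that can reach every agent at will. We determine how many bits are required when the server cannot do so. Suppose $M$ agents with $A$ actions share the dynamics, play $K$ episodes in an arbitrary order, and have private rewards within $\zeta$ of a common one. We prove that the minimax regret with $B$ bits of communication is
$$\sqrt K+\zeta\min\big\{\sqrt{MK},\;K\sqrt{A/B}\big\}$$
up to factors polynomial in the feature dimension $d$ and the horizon $H$. This holds whenever $K\ge M^4$, $d\gtrsim\log(AK)$, and $B$ exceeds a base cost of $\tilde O(d^3H^2M^2)$. For identical rewards, our algorithm attains the optimal leading regret $\tilde O(d\sqrt{H^3K})$ at the base cost and never transmits a state. For different rewards, the law gives an exponential separation between synchronous and asynchronous communication.

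## 1 Introduction

In cooperative reinforcement learning (RL), several agents interact with copies of one environment and pool their experience through a server. The aim is to do as well as one learner that sees all the data, while communicating little. In practice agents join late, pause, and leave without notice.

Min, He, Wang and Gu (2023) formalized this for linear Markov decision processes (MDPs). In their asynchronous model, agents are active in an arbitrary order and only the active agent can contact the server. They obtained $\tilde O(d^{3/2}H^2\sqrt K)$ regret with $\tilde O(dHM^2)$ rounds of communication. Those rounds carry the raw trajectories, so the number of bits grows linearly in $K$. The reason is that value iteration regresses on labels $V(s')$, and old transitions must be relabeled whenever $V$ changes.

Liang, Zhang and Xue (2026) recently reduced the cost to a number of scalars logarithmic in $K$. Their agents keep the data, and at every update the server asks all of them to relabel it. This is impossible in the asynchronous model, where an agent may never return. We therefore ask:

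*Must asynchronous agents share their trajectories in order to benefit from cooperation?*

The answer depends on how much the agents' rewards differ, and it changes abruptly when the difference is of order $M^{-1/2}$.

| Algorithm | Regret | Total communication | Asynchronous |
|---|---|---|---|
| Coop-LSVI (Dubey and Pentland, 2021) | $d^{3/2}H^2\sqrt K$ | raw trajectories | no |
| Async-Coop-LSVI-UCB (Min et al., 2023) | $d^{3/2}H^2\sqrt K$ | raw trajectories | yes |
| Fed-LSVI (Liang et al., 2026) | $d^{3/2}H^2\sqrt K$ | $d^3HM(M+H)$ scalars | no |
| Algorithm 1 (this paper) | $dH^{3/2}\sqrt K$ | $d^3H^2M^2$ bits | yes |

*Table 1. Results for identical rewards. Logarithmic factors and lower-order regret terms are omitted.*

Our contributions are the following.

- We give an asynchronous algorithm whose messages are only $d\times d$ matrices and $d$-vectors. Its cost is $\tilde O(d^3H^2M^2)$ bits, whatever the numbers of states and actions. Its leading regret is minimax optimal for identical rewards, and reward differences of size $\zeta$ add a term of order $\zeta\sqrt{MK}$. Sharing a fraction $p$ of the trajectories reduces this term to $\zeta\sqrt{K/p}$ (Theorem 5.1).
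- We prove a lower bound that matches in $K$, $M$, $A$, $\zeta$ and $B$ simultaneously (Theorem 5.3 and Corollary 5.4). The cost of $\sqrt K$ regret jumps from polylogarithmic in $K$ to order $\zeta^2AK$ as $\zeta$ passes $M^{-1/2}$.
- We show that asynchrony causes this jump. On the same instances, synchronous agents need exponentially fewer bits (Proposition 5.6).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_X=\sqrt{x^\top Xx}$, and $[y]_{[a,b]}$ is the point of $[a,b]$ nearest to $y$. We set $\iota=\log(2dHMK)$, and $\tilde O$ hides powers of $\iota$.

## 2 Related Work

**Multi-Agent RL.** The asynchronous protocol was introduced for linear bandits by He et al. (2022a) and extended to linear MDPs by Min et al. (2023). We use their device of comparing the server's data with all data minus the pending local data. The lower bound of Min et al. concerns rounds and does not grow with $K$. Bit complexity has been studied for tabular federated Q-learning (Salgia and Chi, 2024) and for one-shot offline RL (Ziomek et al., 2022).

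In the synchronous setting, Dubey and Pentland (2021), Hsu et al. (2024) and Liang et al. (2026) handle small heterogeneity as misspecification, at a regret cost linear in $K$. They allow the transitions to differ, which we do not.

**RL with Linear Function Approximation.** LSVI-UCB is due to Jin et al. (2020). The optimal single-agent regret is $\tilde\Theta(d\sqrt{H^3K})$ for large $K$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023), and we use the variance weighting of these works. Zanette and Wainwright (2022) avoid storing transitions by replaying old policies, which relies on a fixed initial distribution.

Splitting the value function into a settled reference and a small remainder is an idea from tabular Q-learning (Zhang et al., 2020; Li et al., 2021). Zhang et al. (2025) use it in synchronous tabular federated learning. Our treatment of unsettled states follows R-max and KWIK learning (Brafman and Tennenholtz, 2002; Li et al., 2008). Our weights against corrupted labels follow He et al. (2022b).

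**Sketching.** Our lower bound adapts the construction of Li, Wang and Woodruff (2020), who hide random signs in middle-level Fourier coefficients to prove space lower bounds for $\ell_1$ subspace sketches.

## 3 Preliminaries

### 3.1 Linear MDPs

Consider an episodic MDP with state space $\mathcal S$, $A$ actions and horizon $H$. Write $\mathbb P_hf(s,a)$ and $\mathbb V_hf(s,a)$ for the mean and variance of $f$ at the next state.

**Assumption 3.1.** There is a known map $\phi$ into the unit ball of $\mathbb R^d$, and there are unknown $\gamma_h$ and $\mu_h$, such that
$$\mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot),\qquad r_h(s,a)=\phi(s,a)^\top\gamma_h\in[0,1].$$
Here $\|\gamma_h\|_2\le\sqrt d$, and $\mu_hf:=\int f\,d\mu_h$ satisfies $\|\mu_hf\|_2\le\sqrt d\,\|f\|_\infty$.

**Assumption 3.2.** Agent $m$ receives the reward $r^m_h=r_h+\phi^\top\theta_{m,h}\in[0,1]$. The preference vectors $\theta_{m,h}$ are initially known to agent $m$ alone. They satisfy $\|\theta_{m,h}\|_2\le\sqrt d$ and $|\phi^\top\theta_{m,h}|\le\zeta$ for a known $\zeta\in[0,1]$.

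An agent that observes $r_h^m$ thus also observes $r_h$. The case $\zeta=0$ is the model of Min et al. (2023). Let $V_h^\star,Q_h^\star$ be the optimal value functions for $r$, and $V_h^{m,\star},Q_h^{m,\star}$ those for $r^m$. Then $|V_h^{m,\star}-V_h^\star|\le H\zeta$.

### 3.2 Cooperative RL with Asynchronous Communication

In episode $k$, one agent $m_k\in[M]$ is active and starts from a state $s_{k,1}$. An adversary who sees the whole past may choose both. After the episode, the active agent may send a message to the server and receive a reply. This is one *round*, and there is no other communication. In the *synchronous* model, the server may also start exchanges with any agents between episodes.

**Communication Complexity.** We count the total number of bits in all messages. Every message has at least one bit.

**Learning Objective.** We minimize the expected regret
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big[V_1^{m_k,\star}(s_{k,1})-\sum_{h=1}^Hr_h^{m_k}(s_{k,h},a_{k,h})\Big].$$

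## 4 The Proposed Algorithm

The algorithm has a sharing rate $p\in\{0\}\cup[1/M,1]$. For suitable universal constants $c_0,\dots,c_3$, its other parameters are
$$\epsilon=\frac1{4d\sqrt M},\qquad\Delta=\epsilon+H\zeta,\qquad J=1+\big\lceil3dH\log_2(H^2(K+2))\big\rceil,$$
$$\beta_0=c_0dH\sqrt\iota,\qquad\beta_1=c_1\iota\sqrt{d^3H^4M},\qquad\beta_2=c_2\sqrt{d\iota},\qquad\beta_3=c_3\iota\sqrt{d^3H},$$
$$\tau=\epsilon/(2\beta_1),\qquad C=9J/\tau^2.$$
Messages and estimates are rounded to $O(\iota)$ bits per number (Appendix A). We write $\tilde\phi$ for the rounded feature map.

### 4.1 Algorithmic Design

The agents build a common *reference* function whose value at any state changes at most once. Labels computed from it almost never go stale, so they can be summed and uploaded. Only the small difference between an agent's value function and the reference requires raw data.

**Server State and Versions.** For each $h$ the server keeps three ridge covariance matrices.

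| Matrix | Initial value | Data | Ridge estimates |
|---|---|---|---|
| $\Sigma_h$ | $I$ | probe steps, with two labels each | $q_h,\ q'_h$ |
| $\Lambda_h$ | $H^{-2}I$ | weighted regular steps, with one label each | $w_h$ |
| $G_h$ | $I$ | a *pool* of raw transitions, empty if $p=0$ | none |

For vectors $x$ with labels $y$ and covariance matrix $X$, the ridge estimate is $X^{-1}\sum xy$. A *version* is a snapshot of all these matrices and estimates, indexed by a superscript $j$. Version $0$ has no data and is known to everyone.

**The Reference.** A state $s$ is *settled* at step $h$ in version $j$ if
$$\max_a\|\tilde\phi(s,a)\|_{(\Sigma_h^j)^{-1}}\le\tau .$$
It then stays settled in all later versions. Let $j_0$ be the first version in which it is settled. Define
$$R_h^j(s)=\begin{cases}\big[\max_a\phi(s,a)^\top q_h^{j_0}\big]_{[0,H]}&\text{if $s$ is settled in version $j$,}\\ H&\text{otherwise.}\end{cases}\tag{1}$$
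At step $H+1$ every state is settled and $R^j_{H+1}=0$. At settled states we also define a variance estimate and a weight:
$$v_h^j=\Big[2H\phi^\top q_h'^{\,j}-\big([\phi^\top q_h^j-r_h]_{[0,H]}\big)^2\Big]_{[0,H^2]},\qquad\sigma^2=2v_h^j+4H+HC\|\phi\|_{(\Lambda_h^j)^{-1}}.\tag{2}$$

**The Private Learner.** Each agent keeps its own transitions, with covariance matrices $G_h^{\rm own}=I+\sum\phi\phi^\top$. Before each episode it runs LSVI-UCB on them for the common reward. Starting from $U_{H+1}=0$, it computes
$$u_h=(G_h^{\rm own})^{-1}\sum\phi\,\big(r_h+U_{h+1}(s')\big),\qquad U_h=\max_a\big[\phi^\top u_h+\beta_0\|\phi\|_{(G_h^{\rm own})^{-1}}\big]_{[0,H]}.\tag{3}$$

**Planning.** Suppose the latest version held by agent $m$ is $j$. If $p=0$, its *replay set* $\mathcal D_h$ consists of its own step-$h$ transitions, and $\bar G_h=G_h^{\rm own}$. If $p>0$, the replay set is the pool as of version $j$, and $\bar G_h=G_h^j$. Starting from $D_{H+1}=0$, set
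$$\begin{aligned}z_h&=\bar G_h^{-1}\sum_{\mathcal D_h}\phi\,D_{h+1}(s'),\qquad b_h=\beta_2\|\phi\|_{(\Lambda_h^j)^{-1}}+\beta_3\Delta\|\phi\|_{\bar G_h^{-1}},\\ Q_h&=\phi^\top(\theta_{m,h}+w_h^j+z_h)+b_h,\\ D_h(s)&=\mathbb 1\{s\text{ is settled}\}\cdot\big[\max_aQ_h(s,a)-R_h^j(s)\big]_{[-\Delta,\Delta]}.\end{aligned}\tag{4}$$
The agent's value estimate is $V_h=R_h^j+D_h$.

If $p=0$, the agent computes (4) before each episode. If $p>0$, it sends $\theta_m$ with its first upload, and the server returns the vectors $z_h$ whenever the agent moves to a new version. In that case $z_h=0$ under version $0$.

> **Algorithm 1: Asynchronous LSVI with a settled reference**
>
> For $k=1,\dots,K$, the active agent, which holds versions $0,\dots,j$, does the following.
>
> *Phase I: Interaction.*
> 1. Observe $s_{k,1}$, and mark the episode with probability $p$. Let $h_k$ denote the first step whose state is not settled in version $j$, with $h_k=H+1$ if there is none.
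> 2. At each *regular* step $h<h_k$, act greedily for $Q_h$. Record for $\Lambda_h$ the vector $\phi/\sigma$ with label $(r_h+R^j_{h+1}(s'))/\sigma$.
> 3. At the *probe* step $h=h_k\le H$, take an action maximizing $\|\tilde\phi\|_{(\Sigma_h^j)^{-1}}$. Record for $\Sigma_h$ the vector $\phi$ with labels $r_h+U_{h+1}(s')$ and $U_{h+1}(s')^2/(2H)$.
> 4. At steps $h>h_k$, take the maximizing action in (3).
> 5. If the episode is marked, record $\phi$ for $G_h$ at every step, together with the transition.
>
> *Phase II: Communication.*
>
> 6. The *mass* $\rho_k$ of the episode is the sum of $\|x\|^2_{(X^j)^{-1}}$ over its recorded vectors $x$, where $X$ is the matrix for which $x$ was recorded.
> 7. If the agent's mass since its last upload exceeds $M^{-2}$:
>    - Upload the new sums $\sum xx^\top$ and $\sum xy$, and the newly marked transitions.
>    - The server adds them. It publishes a new version if the product of its $3H$ determinants has more than doubled since the last version.
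>    - Download all missing versions.

**Discussion.** A marked transition is sent as $\tilde\phi(s,a)$ and the list $(\tilde\phi(s',a'))_{a'}$. When $p=0$, neither states nor preferences leave an agent, although we claim no formal privacy guarantee. The running time is polynomial in $d,H,A,M,K$.

## 5 Main Results

### 5.1 Regret Upper Bound

**Theorem 5.1.** Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies
$$\mathrm{Regret}(K)=\tilde O\Big(d\sqrt{H^3K}+\zeta\,d^2H^{5/2}\sqrt{K\min\{M,1/p\}}+d^{15/2}H^7M^2\Big).$$
It always uses $\tilde O(dHM^2)$ rounds. It sends $\tilde O(d^3H^2M^2)$ bits, plus $O(dHA\iota)$ bits for each marked episode. The expected number of marked episodes is $pK$.

**Remark 5.2.** Take $\zeta=p=0$. The leading term matches the single-agent lower bound of Zhou et al. (2021) and improves on Min et al. (2023) by a factor $\sqrt{dH}$. The number of rounds is of the same order as theirs, and the number of bits falls from linear to polylogarithmic in $K$. The same guarantee holds for all $\zeta\le1/(dH\sqrt M)$, a range that does not shrink with $K$.

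### 5.2 Regret Lower Bound

**Theorem 5.3.** There is a universal constant $c$ with the following property. Let $H,A\ge2$, $K\ge M$, $1\le B\le AK$ and $d\ge c\log(2AK)$. Suppose an asynchronous algorithm sends at most $B$ bits in expectation on every instance. Then on some instance satisfying Assumptions 3.1 and 3.2,
$$\mathrm{Regret}(K)\ge\frac{\zeta\min\{\sqrt{MK},\,K\sqrt{A/B}\}}{c\log^4(2AK)}.$$
This holds even with shared randomness, a fixed initial state, and an order of participation known in advance.

**Corollary 5.4 (The trade-off).** There are a universal constant $c$ and a threshold $B_0=\tilde O(d^3H^2M^2)$ with the following property. If $H,A\ge2$, $K\ge M^4$, $d\ge c\log(2AK)$ and $B\ge B_0$, then the minimax regret of asynchronous algorithms using $B$ expected bits is within a factor $(dH)^c$ of
$$\sqrt K+\zeta\min\big\{\sqrt{MK},\,K\sqrt{A/B}\big\}.$$

**Remark 5.5.** Ignore factors polynomial in $d$ and $H$. If $\zeta\lesssim M^{-1/2}$, the base cost suffices for $\sqrt K$ regret. If $\zeta\gg M^{-1/2}$, order $\zeta^2AK$ bits are necessary and sufficient. In that regime no encoding beats uploading a random $\zeta^2$ fraction of the trajectories, with the features of every action at every visited state.

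**Proposition 5.6 (Synchronous agents).** In the synchronous model, for every $\zeta\le1$, regret $\tilde O(d^{3/2}H^2\sqrt K)$ is achievable with $\tilde O(d^3H^2M^3)$ bits.

The proof runs the backward pass of Liang et al. (2026) once for each agent's reward.

**Remark 5.7 (Exponential separation).** Take $H=A=2$, $\zeta=1$, $d=\Theta(\log K)$, and let $M$ be a sufficiently large fixed power of $\log K$. Synchronous agents attain the regret of Proposition 5.6 with $\mathrm{polylog}(K)$ bits. By Theorem 5.3, asynchronous agents need $K/\mathrm{polylog}(K)$ bits for the same regret.

## 6 Overview of the Analysis

### 6.1 Technical Challenges

Suppose agents simply uploaded sums of labels computed from their current value estimates. Stale labels at step $h+1$ would act as misspecification at step $h$. The usual analysis amplifies such errors by a factor $\sqrt d$ per step, and so becomes exponential in $H$.

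A reference that settles confines staleness to the transitions that enter unsettled states. The difficulty is to bound their number without a circular argument, because stale labels slow down learning and slower learning leaves more states unsettled.

Probes remove this circularity. Their labels come from private learners, whose total squared error is bounded in terms of $d$, $H$, $M$ and $\iota$ regardless of the other regressions. Learning privately wastes a factor $M$. This is affordable because the reference only needs an accuracy $\epsilon$ that does not depend on $K$.

### 6.2 Key Ingredients of the Proof

The lemmas below are proved in Appendix C. "With high probability" means with probability at least $1-(2dHMK)^{-c}$, where $c$ can be made any constant by enlarging the other constants.

**Lemma 6.1 (Asynchronous potential).** There are at most $J$ versions, $J(M^2+M)$ rounds and $C$ probes. Moreover, there is a set $\mathcal X$ of at most $MJ$ episodes such that $\sum_{k\notin\mathcal X}\rho_k\le2J$.

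**Lemma 6.2 (Regression on raw data).** Fix a class of at most $e^L$ functions $f:\mathcal S\to[-1,1]$, where $L\ge d\iota$. Let $\mathcal D$ be the step-$h$ transitions of one agent before some episode, those of all agents before some episode, or those in the pool of some version. Let $G$ be its covariance matrix. With high probability, for all such $h$, $\mathcal D$ and $f$,
$$\Big\|G^{-1}\sum_{\mathcal D}\phi f(s')-\mu_hf\Big\|_G=O(\sqrt L).$$

The function $U_{h+1}$ is described by $O(d^2\iota)$ bits, and $D_{h+1}$ by $O(Jd^2\iota)$ bits. Apply Lemma 6.2 to $U_{h+1}/H$ and $D_{h+1}/\Delta$, and account for the noiseless reward and for rounding as in (8) below. With high probability, in every episode,
$$\|u_h-\gamma_h-\mu_hU_{h+1}\|_{G_h^{\rm own}}\le\beta_0,\qquad\|z_h-\mu_hD_{h+1}\|_{\bar G_h}\le\beta_3\Delta.\tag{5}$$

**Lemma 6.3 (The reference is accurate).** With high probability, for all $j,h,a$ and every $s$ settled at step $h$ in version $j$,
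$$|R_h^j(s)-V_h^\star(s)|\le\epsilon,\qquad|v_h^j(s,a)-\mathbb V_hV^\star_{h+1}(s,a)|\le H.\tag{6}$$

The next lemma is the central step. Although $w_h^j$ is computed from labels produced under older versions, it estimates the backup of the *current* reference with the optimal radius.

**Lemma 6.4 (Old labels remain usable).** With high probability, for all $j$ and $h$,
$$\|w_h^j-\gamma_h-\mu_hR^j_{h+1}\|_{\Lambda_h^j}\le\beta_2-1.\tag{7}$$

Call an episode *good* if (5)–(7) hold for the estimates it uses. This is determined before its first action.

**Lemma 6.5 (Optimism and recursion).** Given the history at the start of a good episode $k$, its expected regret is at most the conditional expectation of
$$H\,\mathbb 1\{h_k\le H\}+\sum_{h<h_k}\min\{2b_h(s_{k,h},a_{k,h}),\,3H\}.$$

**The Lower Bound.** A linear MDP restricts how the next-state distribution depends on the action, but the distribution itself can be complicated. It can encode about $A/\delta^2$ bits, each of which decides, with a gap of about $\zeta\delta$, the best first action for one possible preference. Agents who leave early do not know which bit a later agent will need. Unless they send a constant fraction of these bits, the later agent must learn its bit alone.

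## 7 Conclusion and Future Work

We have characterized the trade-off between regret and bits for asynchronous agents in linear MDPs. Agents with nearly equal rewards can reach the optimal regret without sharing any state. Agents with different rewards must pay for sharing trajectories, a cost that synchronous agents avoid.

Several questions remain. The terms involving $\zeta$ are not tight in $d$ and $H$, and we have not optimized the base cost or the lower-order regret term. It would also be useful to treat agents whose transitions differ, and to obtain formal privacy guarantees.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Agarwal, A., Jin, Y., and Zhang, T. (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*.
- Brafman, R. and Tennenholtz, M. (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*.
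- Bubeck, S. and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*.
- Dubey, A. and Pentland, A. (2021). Provably efficient cooperative multi-agent reinforcement learning with function approximation. arXiv preprint.
- He, J., Wang, T., Min, Y., and Gu, Q. (2022a). A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. arXiv:2207.03106.
- He, J., Zhou, D., Zhang, T., and Gu, Q. (2022b). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- He, J., Zhao, H., Zhou, D., and Gu, Q. (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
- Hsu, H.-L., Wang, W., Pajic, M., and Xu, P. (2024). Randomized exploration in cooperative multi-agent reinforcement learning. arXiv:2404.10728.
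- Jin, C., Yang, Z., Wang, Z., and Jordan, M. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Li, G., Shi, L., Chen, Y., Gu, Y., and Chi, Y. (2021). Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. *NeurIPS*.
- Li, L., Littman, M., and Walsh, T. (2008). Knows what it knows: A framework for self-aware learning. *ICML*.
- Li, Y., Wang, R., and Woodruff, D. (2020). Tight bounds for the subspace sketch problem with applications. *SODA*; arXiv:1904.05543.
- Liang, Z., Zhang, H., and Xue, L. (2026). Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193.
- Min, Y., He, J., Wang, T., and Gu, Q. (2023). Cooperative multi-agent reinforcement learning: Asynchronous communication and linear function approximation. *ICML*; arXiv:2305.06446.
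- Salgia, S. and Chi, Y. (2024). The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.
- Zanette, A. and Wainwright, M. (2022). Stabilizing Q-learning with linear architectures for provably efficient learning. arXiv:2206.00796.
- Zhang, H., Zheng, Z., and Xue, L. (2025). Regret-optimal Q-learning with low cost for single-agent and federated reinforcement learning. arXiv:2506.04626.
- Zhang, Z., Zhou, Y., and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
- Zhou, D., Gu, Q., and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
- Ziomek, J., Wang, J., and Yang, Y. (2022). Settling the communication complexity for distributed offline reinforcement learning. arXiv:2202.04862.

## A Notation and Finite Precision

Write $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$, and let $j(k)$ be the version used in episode $k$. Put $\ell_{k,h}=\|\phi_{k,h}\|_{(\Lambda_h^{j(k)})^{-1}}$, and let $\sigma_{k,h}$ be the weight in (2). When $h$ is fixed, we drop it from these symbols, write $s_k'=s_{k,h+1}$, and let $\mathcal F_k$ be the history up to and including $a_{k,h}$. For a covariance matrix $X$, let $\lambda I$ denote its initial value, so that $\lambda\in\{1,H^{-2}\}$.

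Messages, estimates, preferences and private covariance matrices are rounded to multiples of $\varsigma=(2dHMK)^{-c_g}$. A sum of outer products is rounded symmetrically, and then $d\varsigma I$ is added. Its rounding error is thus positive semidefinite, with norm at most $2d\varsigma$. For a large enough constant $c_g$, the following hold.

- **(R1)** Every covariance matrix equals $E+\sum xx^\top$ with $\lambda I\preceq E\preceq2\lambda I$, and is at most $(K+2)I$. An upload increases a server matrix by at least the exact sum of its outer products.
- **(R2)** Every ridge estimate is within $\epsilon$, in $X$-norm, of $X^{-1}\sum xy$ computed from exact vectors and labels. The rounded $\theta_{m,h}$ is within $1$ of the true vector in every $\Lambda_h^j$-norm.
- **(R3)** $\|\tilde\phi-\phi\|_2\le\tau/2$, and every number takes $O(\iota)$ bits.

Indeed, each sum has at most $MK$ rounded terms, $\|X^{-1}\|\le H^2$, and all labels, estimates and radii are polynomially bounded in $dHMK$.

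One case of (R2) needs comment. When $p>0$, the server evaluates $D_{h+1}(s')$ from rounded features. Since settledness is defined through $\tilde\phi$, it finds the index $j_0$ in (1) exactly. Given $j_0$, the value $D_{h+1}(s')$ is Lipschitz in the features, with a polynomially bounded constant.

The constants $c_0,\dots,c_3$ grow only polynomially with $c_g$, so all these choices are compatible.

Suppose the labels are $y_i=x_i^\top w+e_i$. Since $EX^{-1}E\preceq E$, properties (R1) and (R2) show that the ridge estimate $\hat w$ satisfies
$$\|\hat w-w\|_X\le\Big\|\sum_ix_ie_i\Big\|_{X^{-1}}+\sqrt{2\lambda}\,\|w\|_2+\epsilon.\tag{8}$$

## B Proof of the Regret Upper Bound

*Proof of Theorem 5.1.* By Lemma 6.1 there are $\tilde O(dHM^2)$ rounds. Apart from marked transitions, each upload has $O(d^2H)$ numbers. Each agent downloads each version, with its vectors $z_h$, at most once, at a cost of $O(d^2H)$ numbers. A marked episode has $O(dHA)$ numbers. This proves the communication bounds.

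By (5) and Lemmas 6.3 and 6.4, all episodes are good with probability at least $1-1/(HK)$. Let $\sum^*$ range over the regular steps of good episodes outside $\mathcal X$. Define
$$S_1=\mathbb E\sum\nolimits^*\ell_{k,h},\qquad S_2=\mathbb E\sum_{k,h}\|\phi_{k,h}\|_{\bar G_{k,h}^{-1}},$$
where $\bar G_{k,h}$ is the replay matrix of episode $k$. Lemmas 6.1 and 6.5 give
$$\mathrm{Regret}(K)\le1+HC+3H^2MJ+2\beta_2S_1+2\beta_3\Delta S_2.\tag{9}$$

**Bounding $S_1$.** By (2) and (6), every term of $\sum^*$ has
$$\sigma_{k,h}^2\le2\mathbb V_hV_{h+1}^\star(s_{k,h},a_{k,h})+6H+HC\ell_{k,h}.$$
Lemma F.3 then gives $\mathbb E\sum^*\sigma_{k,h}^2\le10H^2K+HCS_1$. Lemma 6.1 gives $\sum^*\ell_{k,h}^2/\sigma_{k,h}^2\le2J$. By Cauchy–Schwarz, $S_1^2\le2J(10H^2K+HCS_1)$, and hence
$$S_1\le\sqrt{20JH^2K}+2JHC.$$
Since $J=\tilde O(dH)$ and $C=\tilde O(d^6H^5M^2)$, we obtain
$$\beta_2S_1=\tilde O\big(d\sqrt{H^3K}+d^{15/2}H^7M^2\big).$$

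**Bounding $S_2$.** Suppose $p=0$, and let agent $m$ play $K_m$ episodes. Lemma F.1 and Cauchy–Schwarz give
$$S_2\le H\,\mathbb E\sum_m\sqrt{2dK_m\iota}\le H\sqrt{2dMK\iota}.$$

Suppose instead that $p\ge1/M$. Given the start of an episode, its mark is independent of its trajectory. Therefore $pS_2$ equals the expectation of the same sum restricted to marked episodes. Each term is at most $1$, so the episodes in $\mathcal X$ contribute at most $HMJ$. The squares of the remaining terms sum to at most $2J$, and there are at most $pHK$ of them in expectation. Thus
$$S_2\le p^{-1}\big(HMJ+\sqrt{2JpHK}\big)\le HM^2J+\sqrt{2JHK/p}.$$

In both cases,
$$\beta_3\Delta S_2=\tilde O\Big((\epsilon+H\zeta)\,d^2H^{3/2}\sqrt{K\min\{M,1/p\}}+d^{5/2}H^{7/2}M^2\Big).$$
Because $\epsilon=1/(4d\sqrt M)$, the part proportional to $\epsilon$ is $\tilde O(d\sqrt{H^3K})$. Substituting into (9) completes the proof. ∎

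## C Proof of Technical Lemmas

### C.1 Proof of Lemma 6.1

Each of the $3H$ determinants can grow by a factor of at most $(H^2(K+2))^d$. Hence there are at most $J$ versions.

Split each agent's episodes into *batches* at its uploads. A batch uses a single version $j$. Call the batch *timely* if it is uploaded and $j$ is still the latest version after the server processes it.

Let $Y_X$ be the sum of the outer products that the timely batches of version $j$ contribute to the matrix $X$. By (R1) and the publication rule, their total mass is
$$\sum_X\operatorname{tr}\big((X^j)^{-1}Y_X\big)\le\prod_X\frac{\det(X^j+Y_X)}{\det X^j}-1\le1.$$
Each has mass above $M^{-2}$, so there are at most $M^2$ of them. An agent has at most one other batch of version $j$, since uploading such a batch gives it a newer version. This bounds the number of rounds.

Let $\mathcal X$ contain the last episode of every batch that is not timely, so that $|\mathcal X|\le MJ$. Without that episode, the batch has mass at most $M^{-2}$. The mass outside $\mathcal X$ is therefore at most $1+1/M\le2$ per version.

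By (R3) and $\Sigma_h^j\succeq I$, an episode with a probe has mass at least $\tau^2/4$. Hence there are at most $8J/\tau^2+MJ\le C$ probes. ∎

### C.2 Concentration for Uploaded Data

Which episodes have been uploaded depends on the noise. The next lemma handles this by the decomposition of He et al. (2022a), extended to variance-weighted noise.

**Lemma C.1.** Let $m_i$, $x_i\in\mathbb R^d$ and $X_i\succ0$ be $\mathcal F_i$-measurable. Let $\eta_i$ be $\mathcal F_{i+1}$-measurable with $\mathbb E[\eta_i\mid\mathcal F_i]=0$. Let $y\ge cd\iota$ for a large constant $c$. Assume either

- (a) $|\eta_i|\le1$ for all $i$; or
- (b) $\mathbb E[\eta_i^2\mid\mathcal F_i]\le1$ and $|\eta_i|\,\|x_i\|_{X_i^{-1}}\le1/(2M\sqrt y)$ for all $i$.

With probability at least $1-e^{-y/2}$, the following holds simultaneously for all integers $0\le n_1,\dots,n_M\le n\le K$ and all matrices $X$. Put $\mathcal P_m=\{i\in(n_m,n]:m_i=m\}$ and $\mathcal I=[n]\setminus\bigcup_m\mathcal P_m$. Suppose that

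- $\sum_{i\in\mathcal P_m}\|x_i\|^2_{X_i^{-1}}\le M^{-2}$ for every $m$;
- $X\succeq\sum_{i\in\mathcal I}x_ix_i^\top$, and $X\succeq X_i$ for every $i\le n$;
- $H^{-2}I\preceq X\preceq(K+2)I$.

Then $\|\sum_{i\in\mathcal I}x_i\eta_i\|_{X^{-1}}\le28\sqrt y$.

*Proof.* Let $\mathcal Z$ be a net of the Euclidean ball of radius $H$ at scale $1/(2\sqrt{K+2})$, with $\log|\mathcal Z|=O(d\iota)$. Fix $z\in\mathcal Z$ and $0<t\le M\sqrt y$, and put $\alpha_i=z^\top x_i\,\mathbb 1\{\|z\|_{X_i}\le2\}$. Then
$$\mathbb E[e^{\pm t\alpha_i\eta_i}\mid\mathcal F_i]\le e^{t^2\alpha_i^2}.$$
In case (a) this is Hoeffding's lemma. In case (b) we have $|t\alpha_i\eta_i|\le1$, and we use $e^x\le1+x+x^2$ for $|x|\le1$.

For fixed $n,m,n_m$, membership of $i$ in $[n]$ or in $\mathcal P_m$ is $\mathcal F_i$-measurable. For either set, Markov's inequality gives, with probability at least $1-2e^{-y}$,
$$\Big|\sum\alpha_i\eta_i\Big|\le t\sum\alpha_i^2+y/t.$$
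Use $t=\sqrt y$ for $[n]$ and $t=M\sqrt y$ for $\mathcal P_m$. A union bound over $z,n,m,n_m$ has total failure probability at most $e^{-y/2}$.

Now let $W=\sum_{\mathcal I}x_i\eta_i$. Choose $z^*$ with $\|z^*\|_X=1$ and $z^{*\top}W=\|W\|_{X^{-1}}$. There is $z\in\mathcal Z$ with $\|z-z^*\|_X\le1/2$. It satisfies $z^\top W\ge\|W\|_{X^{-1}}/2$, and $\alpha_i=z^\top x_i$ for every $i\le n$. Moreover, $\sum_{\mathcal P_m}\alpha_i^2\le4/M^2$ and $\sum_{i\le n}\alpha_i^2\le8$. Hence
$$z^\top W\le9\sqrt y+M\cdot5\sqrt y/M=14\sqrt y.\qquad∎$$

To apply the lemma to a server matrix in version $j$, take $X=X^j$ and $X_i=X^{j(i)}$. Let $n$ be the episode at which $j$ was published, and $n_m$ the last upload of agent $m$ by then. Let $x_i$ be the vector recorded in episode $i$, or $0$ if there is none. The three conditions follow from the trigger rule and (R1).

### C.3 Proof of Lemma 6.2

Apply Lemma C.1(a) with $\eta_i=(f(s_i')-\mathbb P_hf(s_{i,h},a_{i,h}))/2$ and with $y$ a large multiple of $L$. The pool is covered by the preceding paragraph. For the other two kinds of set, take $X_i=I$, empty sets $\mathcal P_m$, and $x_i=\phi_i\mathbb 1\{m_i=m\}$ or $x_i=\phi_i$. Take a union bound over $f$, $h$ and $m$. As in (8), regularization adds at most $\sqrt{2d}$. ∎

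### C.4 Proof of Lemma 6.3

**The bias of the probe labels.** For an episode $k$ with a probe, let
$$e_k=(U_{h_k+1}-V^\star_{h_k+1})(s_{k,h_k+1}),\qquad Z_k=H\sum_{h>h_k}\min\big\{H^2,\,4\beta_0^2\|\phi_{k,h}\|^2_{(G_h^{\rm own})^{-1}}\big\}.$$
Both are $0$ for other episodes. Let $\mathcal G_k$ be the history up to the state that follows the probe, or up to the end of episode $k$ if there is no probe. Then $Z_k\in[0,H^4]$ is $\mathcal G_{k+1}$-measurable.

Suppose the first bound in (5) holds. Backward induction gives $U_h\ge V_h^\star$. At the maximizing action in (3), we also have
$$U_h\le r_h+\mathbb P_hU_{h+1}+\min\big\{H,\,2\beta_0\|\phi\|_{(G_h^{\rm own})^{-1}}\big\}.$$
The agent takes these actions after the probe. Unrolling this inequality and applying Cauchy–Schwarz gives $e_k^2\le\mathbb E[Z_k\mid\mathcal G_k]$.

Lemma F.1, applied to every agent and step, gives $\sum_kZ_k\le8dH^2M\beta_0^2\iota$. By Lemma F.2, with high probability,
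$$\sum_ke_k^2=O(d^3H^4M\iota^2).\tag{10}$$

**The probe regressions.** Fix $h$. The first label of a probe at step $h$ equals
$$\phi_k^\top(\gamma_h+\mu_hV^\star_{h+1})+H\eta_k+e_k,$$
where $\eta_k$ is conditionally centered and $|\eta_k|\le1$. By Lemma C.1(a), the noise contributes $O(H\sqrt{d\iota})$ to (8). Since $\Sigma_h^j\succeq\sum\phi_k\phi_k^\top$, the bias contributes at most $(\sum_ke_k^2)^{1/2}$.

The second label is treated in the same way, because $x\mapsto x^2/(2H)$ is $1$-Lipschitz on $[0,H]$. By (8) and (10), with high probability, for all $j$ and $h$,
$$\|q_h^j-\gamma_h-\mu_hV^\star_{h+1}\|_{\Sigma_h^j}\le\beta_1,\qquad\Big\|q_h'^{\,j}-\frac{\mu_h(V_{h+1}^\star)^2}{2H}\Big\|_{\Sigma_h^j}\le\beta_1.$$

At a settled state, (R3) gives $\|\phi(s,a)\|_{(\Sigma_h^j)^{-1}}\le2\tau$ for every $a$. Both predictions therefore have error at most $2\tau\beta_1=\epsilon$. Using this in version $j_0$ proves the first claim of (6). Using it in version $j$ bounds the error of $v_h^j$ by $2H\epsilon+2H\epsilon\le H$. ∎

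### C.5 Proof of Lemma 6.4

Fix $h$, and consider the episodes $i$ whose step $h$ is regular. Let $\tilde R_i$ equal $R_{h+1}^{j(i)}$ on the states settled at step $h+1$ in version $j(i)$, and $V_{h+1}^\star$ elsewhere. Put
$$x_i=\phi_i/\sigma_i,\qquad\eta_i=\big(\tilde R_i(s_i')-\mathbb P_h\tilde R_i(s_{i,h},a_{i,h})\big)/\sigma_i.$$
Set $\eta_i=0$ instead if version $j(i)$ violates (6), which is an $\mathcal F_i$-measurable event. For all other episodes, set $x_i=0$ and $\eta_i=0$.

**The noise.** Under (6), $\|\tilde R_i-V^\star_{h+1}\|_\infty\le\epsilon$. Hence
$$\mathbb V_h\tilde R_i\le2\mathbb V_hV^\star_{h+1}+2\epsilon^2\le\sigma_i^2.$$
By (2),
$$|\eta_i|\,\|x_i\|_{(\Lambda_h^{j(i)})^{-1}}\le H\ell_i/\sigma_i^2\le1/C.$$
Since $C\ge c_1^2d^5M^2\iota^2$, condition (b) of Lemma C.1 holds with $y=\Theta(d\iota)$. With high probability, for every $j$, the sum over the episodes in version $j$ satisfies
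$$\Big\|\sum_ix_i\eta_i\Big\|_{(\Lambda_h^j)^{-1}}=O(\sqrt{d\iota}).\tag{11}$$
No union bound over value functions is needed, since $\tilde R_i$ is $\mathcal F_i$-measurable.

**The stale labels.** Let $\chi_i=\mathbb 1\{h_i=h+1\le H\}$. For $j\ge j(i)$, the functions $R_{h+1}^{j(i)}$, $\tilde R_i$ and $R_{h+1}^j$ take values in $[0,H]$. By (1), they agree on every state settled in version $j(i)$. On the event of Lemma 6.3 we may therefore write
$$R^{j(i)}_{h+1}(s_i')-\mathbb P_hR_{h+1}^j(s_{i,h},a_{i,h})=\sigma_i\eta_i+\xi_{i,j},\qquad|\xi_{i,j}|\le H\big(\chi_i+\mathbb E[\chi_i\mid\mathcal F_i]\big).$$

Lemma 6.1 gives $\sum_i\chi_i\le C$. Lemma F.2 then gives $\sum_i\mathbb E[\chi_i\mid\mathcal F_i]\le3C$ with high probability. Since $\Lambda_h^j\succeq\Lambda_h^{j(i)}$ and $\sigma_i^2\ge HC\ell_i$,
$$\Big\|\sum_i\frac{\phi_i\xi_{i,j}}{\sigma_i^2}\Big\|_{(\Lambda_h^j)^{-1}}\le\sum_i\frac{\ell_i|\xi_{i,j}|}{\sigma_i^2}\le\frac{4HC}{HC}=4.\tag{12}$$

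Finally, $\lambda=H^{-2}$ and $\|\gamma_h+\mu_hR^j_{h+1}\|_2\le2H\sqrt d$. Substituting (11) and (12) into (8) proves (7). ∎

### C.6 Proof of Lemma 6.5

Let $m=m_k$ and $j=j(k)$, and recall that $V_h=R_h^j+D_h$. By (5), (7) and (R2),
$$r_h^m+\mathbb P_hV_{h+1}\le Q_h\le r_h^m+\mathbb P_hV_{h+1}+2b_h.\tag{13}$$

We show by backward induction that $V_h\ge V_h^{m,\star}$. At an unsettled state, $V_h=H$. At a settled state, (13) and the induction hypothesis give $\max_aQ_h\ge V_h^{m,\star}$. By (6), $V_h^{m,\star}$ lies in $[R_h^j-\Delta,R_h^j+\Delta]$. Since $V_h$ is the projection of $\max_aQ_h$ onto this interval,
$$V_h^{m,\star}(s)\le V_h(s)\le\max_aQ_h(s,a).$$
In particular, $0\le V_h\le3H$ everywhere.

At a regular step the state is settled and the action is greedy. Hence
$$V_h(s_{k,h})\le\big(r_h^m+\mathbb P_hV_{h+1}+\min\{2b_h,3H\}\big)(s_{k,h},a_{k,h}).$$
Sum over $h<h_k$ and take expectations, noting that $h_k$ is a stopping time. The terminal value is $V_{h_k}(s_{k,h_k})=H\,\mathbb 1\{h_k\le H\}$. The claim follows because $V_1\ge V_1^{m,\star}$ and the remaining rewards are nonnegative. ∎

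## D Lower Bound

### D.1 Proof of Theorem 5.3

**Parameters.** The agents participate one after another, each for at most $T=\lceil K/M\rceil$ consecutive episodes. Let
$$l=\lfloor\log_2A\rfloor-1,\qquad B'=1+B(4+\log_2K),\qquad N_0=2(1+T+2^{-l}B').$$
Let $n$ be the least positive multiple of $4$ with $N:=\binom n{n/2}\ge N_0$. Then $N\le16N_0$. Since $2^l>A/4$ and $B\le AK$,
$$N=O\big(K/M+B\log(2K)/A\big),\qquad n=O(\log2K).\tag{14}$$

**Distributions that encode signs.** Let $S$ range over the $N$ subsets of $[n]$ of size $n/2$. For $x\in\{\pm1\}^n$, write $x^S=\prod_{i\in S}x_i$. Let $\Omega$ be the set of sign vectors $(\omega_S)_S$ such that
$$\max_x\Big|\sum_S\omega_Sx^S\Big|\le2\sqrt{Nn}.$$
By Hoeffding's inequality, a uniform sign vector lies outside $\Omega$ with probability at most $2^{n+1}e^{-2n}\le1/2$. Thus $|\Omega|\ge2^{N-1}$.

For each $g\in\{\pm1\}^l$, draw $\omega_g$ independently and uniformly from $\Omega$. Set $\delta=1/(2\sqrt{Nn})$. For $b\in\{0,1\}$, define
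$$\nu_g^b(x)=2^{-n}\Big(1+(-1)^b\delta\sum_S\omega_{g,S}\,x^S\Big),\qquad\nu^b=\bigotimes_g\nu_g^b.$$
These are probability distributions. By orthogonality, the $\chi^2$-divergence of $\nu_g^b$ from the uniform distribution is $\delta^2N=1/(4n)$. Hence, in nats,
$$\mathrm{KL}(\nu^b\,\|\,\mathrm{uniform})\le2^l/(4n).\tag{15}$$

**The MDP.** The states are the initial state $s_0$ and all tuples $\mathbf x=(x_g)_g$ with $x_g\in\{\pm1\}^n$. The actions are the pairs $(g,b)$, with duplicates added to reach $A$ actions. Put $Z=\sqrt{1+l+n}$. In dimension $3+l+n\le d$, padded with zeros, define
$$\phi(s_0,(g,b))=(1-b,\ b,\ 0,\ \mathbf 0,\ \mathbf 0),\qquad\phi(\mathbf x,(g,b))=Z^{-1}(0,\ 0,\ 1,\ g,\ bx_g).$$

Let $\mathbf 1_{s_0}$ be the point mass at $s_0$. The first three components of $\mu_1$ are $\nu^0$, $\nu^1$ and $Z\mathbf 1_{s_0}$. For $h\ge2$, they are $\mathbf 1_{s_0}$, $\mathbf 1_{s_0}$ and $Z\mathbf 1_{s_0}$. All other components vanish. Then $\|\mu_hf\|_2^2\le(3+l+n)\|f\|_\infty^2$.

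Rewards vanish except at step $2$, where $\gamma_2=(0,0,Z/2,\mathbf 0,\mathbf 0)$. Each agent independently draws a uniform task $t=(g^*,S)$. With $\kappa=\zeta/(2n(l+1))$, its preference is $\theta_{m,2}=\kappa Z(0,0,0,ng^*,\mathbb 1_S)$, where $\mathbb 1_S$ is the indicator vector of $S$. Its reward is
$$r_2^m(\mathbf x,(g,b))=\frac12+\kappa\Big(n\langle g,g^*\rangle+b\sum_{i\in S}x_{g,i}\Big).$$
The offset is at most $\zeta/2$ in absolute value, and $\|\theta_{m,2}\|_2\le Z$. Both assumptions hold.

**The gap at the first step.** At step $2$, choosing $g\ne g^*$ loses at least $2n\kappa$ and gains at most $n\kappa$. Therefore
$$V_2^{m,\star}(\mathbf x)=\tfrac12+\kappa nl+\kappa f_S(x_{g^*}),\qquad f_S(x)=\max\Big\{0,\sum_{i\in S}x_i\Big\}.$$
Let $x$ be uniform. If $S'\ne S$ has size $n/2$, then it contains a coordinate on which $f_S$ does not depend, so $\mathbb E[f_S(x)x^{S'}]=0$.

To compute $\hat f=\mathbb E[f_S(x)x^S]$, first average over two coordinates of $S$. The sum $y$ of the other $n'=n/2-2$ coordinates of $S$ is even, and
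$$\tfrac14\big((y+2)_+-2y_++(y-2)_+\big)=\tfrac12\mathbb 1\{y=0\}.$$
When $y=0$, the product of those $n'$ coordinates is $(-1)^{n'/2}$. Thus $\hat f$ does not depend on $S$, and
$$|\hat f|=\frac12\binom{n'}{n'/2}2^{-n'}\ge\frac1n.$$

It follows that $Q_1^{m,\star}(s_0,(g,b))$ equals a constant plus $(-1)^b\kappa\delta\hat f\,\omega_t$. The first action of each episode is therefore a guess of the sign $\omega_t$, and a wrong guess costs at least
$$2\kappa\delta|\hat f|\ge\frac{\zeta}{2n^{5/2}(l+1)\sqrt N}.\tag{16}$$

**What an agent can know.** Let $\mathsf H$ denote entropy in bits, and fix an agent $m$ with task $t$. Let $\Pi$ be the list of all uploads made before $m$ arrives, with their episode indices.

Encode an upload of $i\ge1$ bits by a flag bit, its episode index, and a self-delimiting code of $2i$ bits. End the list with one more flag bit. This is a prefix code of expected length at most $B'$, so $\mathsf H(\Pi)\le B'$.

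Let $\Xi$ contain all the internal randomness of the algorithm. Generate the step-$1$ transitions of agent $m$ from a table $\mathbf T$ of $T$ independent samples from each of $\nu^0$ and $\nu^1$. Given $\omega$, this table is independent of $(\Pi,\Xi)$. Comparing its law with the uniform one and using (15), we get
$$I(\omega;\mathbf T\mid\Pi,\Xi)\le\frac{2T\cdot2^l}{4n\ln2}\le2^lT\quad\text{bits}.$$

Put $W=(\Pi,\Xi,\mathbf T)$. Since $\Xi$ is independent of $\omega$,
$$\sum_{g,S}\mathsf H(\omega_{g,S}\mid W)\ge\mathsf H(\omega\mid W)\ge2^l(N-1)-B'-2^lT\ge2^lN/2.$$
The task $t$ is uniform and independent of $(\omega,W)$. Hence $\mathsf H(\omega_t\mid t,W)\ge1/2$.

While $m$ is active, no other agent can communicate. The server's state on its arrival is a function of $(\Pi,\Xi)$. So every action of $m$, including any that depends on exchanges with the server, is a function of $(t,W)$. The binary entropy of $1/10$ is below $1/2$. By Fano's inequality, each guess of agent $m$ is wrong with probability at least $1/10$.

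Summing (16) over the $K$ episodes, the regret averaged over $\omega$ and the tasks is at least
$$\frac{\zeta K}{20\,n^{5/2}(l+1)\sqrt N}.$$
Some instance has at least this regret, and (14) gives the stated bound. ∎

### D.2 Proof of Corollary 5.4

Every algorithm has regret $\Omega(\sqrt K)$ on some two-armed Bernoulli bandit (Bubeck and Cesa-Bianchi, 2012, Section 3.3). Such a bandit is a linear MDP of constant dimension, in which the first action leads to a rewarding or an unrewarding state. This proves the lower bound when $B>AK$. For $B\le AK$, combine it with Theorem 5.3.

For the upper bound, let $B_0$ be twice the base cost in Theorem 5.1. Take $p=\min\{1,B/(c'dHAK\iota)\}$, with $c'$ large enough that marked episodes cost at most $B/2$ bits in expectation. If $p<1/M$, replace it by $0$, which leaves $\min\{M,1/p\}$ unchanged. Now apply Theorem 5.1, using $M^2\le\sqrt K$ and $\iota=O(dH)$. ∎

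## E Proof of Proposition 5.6

The agents first exchange their rounded preferences. Let $G_h$ be the covariance matrix of all step-$h$ transitions at the last synchronization. An agent requests a synchronization when its sum of $\|\phi_{k,h}\|^2_{G_h^{-1}}$, over all its steps since then, exceeds $1/M$.

At a synchronization, the server collects all covariance increments and broadcasts the new matrices. Then, for $h=H,\dots,1$ and each $m$, every agent sends $\sum\phi\,(r_h+V^m_{h+1}(s'))$ over its own data. The server broadcasts the ridge estimate $u_h^m$. With $V^m_{H+1}=0$, this defines
$$V_h^m=\max_a\big[\phi^\top(\theta_{m,h}+u_h^m)+\beta_0\|\phi\|_{G_h^{-1}}\big]_{[0,H]}.$$
Agent $m$ takes the maximizing actions. Rounding is as in Appendix A.

Each synchronization multiplies $\prod_h\det G_h$ by at least $1+1/M$, so there are $O(dHM\iota)$ of them. Each costs $O(d^2HM^2)$ numbers. This gives the bound on bits.

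Every $V_h^m$ is described by $O(d^2\iota)$ bits. By Lemma 6.2, with high probability, $\phi^\top(\theta_{m,h}+u_h^m)$ is always within $\beta_0\|\phi\|_{G_h^{-1}}$ of $r_h^m+\mathbb P_hV^m_{h+1}$. Optimism and unrolling, as in Appendix C.4, give
$$\mathrm{Regret}(K)\le1+2\beta_0\,\mathbb E\sum_{k,h}\|\phi_{k,h}\|_{G_h^{-1}}.$$

At the start of episode $k$, the agents' unsynchronized sums total at most $1$. Hence $I+\sum_{i<k}\phi_{i,h}\phi_{i,h}^\top\preceq2G_h$. By Lemma F.1 and Cauchy–Schwarz, the sum above is at most $2H\sqrt{dK\iota}$. ∎

## F Auxiliary Lemmas

**Lemma F.1** (Abbasi-Yadkori et al., 2011, Lemma 11). Suppose $n\le K$, $\|x_i\|_2\le1$ and $X_i\succeq I+\sum_{t<i}x_tx_t^\top$. Then $\sum_{i\le n}\|x_i\|^2_{X_i^{-1}}\le2d\log(1+K)$.

**Lemma F.2.** Let $Z_k\in[0,b]$ be $\mathcal G_{k+1}$-measurable for a filtration $(\mathcal G_k)$. With probability at least $1-\delta$,
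$$\sum_{k\le K}\mathbb E[Z_k\mid\mathcal G_k]\le2\sum_{k\le K}Z_k+2b\log(1/\delta).$$

*Proof.* We have $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\exp\big(\sum_k(\mathbb E[Z_k\mid\mathcal G_k]/2-Z_k)/b\big)$ has expectation at most $1$. Apply Markov's inequality. ∎

**Lemma F.3.** Under any policy, possibly history-dependent, and from any initial state,
$$\mathbb E\sum_h\mathbb V_hV^\star_{h+1}(s_h,a_h)\le2H^2.$$

*Proof.* Put $Y_h=V_h^\star(s_h)$ and $\bar Y_h=\mathbb P_hV_{h+1}^\star(s_h,a_h)$. Then $0\le\bar Y_h\le Y_h\le H$ and $Y_{H+1}=0$. The left side equals
$$\mathbb E\sum_h(Y_{h+1}^2-\bar Y_h^2)\le\mathbb E\sum_h(Y_h^2-\bar Y_h^2)\le2H\,\mathbb E\sum_h(Y_h-Y_{h+1})\le2H^2.\qquad∎$$
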